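# Poisson coupling: a short proof of the stable-law asymptotic for rational sieve weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rayleigh quotient of the rational product weight in the Maynard–Tao sieve stays within a bounded distance of $\log k$. Roeling recently expressed the limiting difference through a $1$-stable law. This note proves his theorem, for every fixed shift, by a direct coupling. The independent variables defined by the weight have exactly the law of the large jumps of the stable limit, so the finite sum and its limit can be built from the same summands.

The argument needs no limit theorem, no transform estimate for the finite sum and no uniform integrability. It also gives a power-saving error term, and hence the coefficient of $1/\log k$ for every shift.

As a by-product, we show that an optimal shift exists.

---

Bounds for gaps between primes depend on a variational constant $M_k$, the supremum of a Rayleigh quotient $R(F)$ over functions on a $k$-dimensional simplex. Maynard used truncated products of reciprocals to show that $M_k\ge\log k-2\log\log k-2$ for large $k$ [1]. Polymath8b treated the coordinates as independent random variables and obtained $\log k-O(1)\le M_k\le\frac{k}{k-1}\log k$ [2]. Roeling found the limit of $\log k-R(F)$ for the untruncated product, as a function of a shift parameter $a$ [3, subsection "Main asymptotic theorem"]. Lewulis independently evaluated the same quotient by Laplace inversion, for a parameter that corresponds asymptotically to $a=0$ [4].

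Both evaluations spend much of their effort on the transform of a high convolution power. The quotient involves a logarithm that becomes singular at the boundary of the simplex, so convergence in distribution does not determine its limit. In [3], a stable limit theorem is therefore supplemented by a uniform density bound, proved in three frequency ranges, and by a uniform Chernoff bound. In [4], the inversion integrals are split into three ranges, which are handled by an expansion of the exponential integral, a monotonicity lemma and a tail estimate.

Here we replace these steps by one coupling inequality. The integrands in the quotient are never larger than $O(\log^2k)$, so any event of probability $O(k^{-\eta})$, with $\eta>0$, can be discarded. Outside such an event we compare the integrands with their limits pointwise.

The tools are classical. Separating large and small jumps is the Lévy–Itô decomposition [5], and the use of a Poisson number of summands goes back at least to Kac [6]. LePage, Woodroofe and Zinn proved stable convergence by following the largest summands [7]. Adrat *et al.* obtained rates by comparing binomial and Poisson point processes [8]. The exact formula (2) below is a rescaled form of the one in [3], and the final expansion of a square also follows [3]. Our contribution is the passage between these two steps.

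## Proof overview

Put $n=k-1$. A linear substitution expresses the quotient through the average of $n$ independent Pareto variables. After centering, the stable limit is the same expression with a Poisson number of terms, plus a remainder of variance $1/n$. The two numbers of terms differ by about $\sqrt n$. Each surplus or missing term, capped at $1$, contributes $(1+\log n)/n$ on average. The two variables are therefore within about $n^{-1/2}\log n$ of each other, which is much closer than we need.

## One coupling determines the asymptotic defect

Fix $a\in\mathbb R$, put $c_k^{-1}=\log(k-1)+a$, and let $F_{k,c_k}$ be the product $\prod_i(c_k+(k-1)t_i)^{-1}$ on the simplex. Let $X_a=a+1-\Lambda$, where $\Lambda$ is the stable variable of Definition 1. The theorem of [3] states that

$$
R(F_{k,c_k})=\log k-\mathcal C(a)+o(1),
\qquad
\mathcal C(a)=a-2\,\mathbb E[\log X_a\mid X_a>0].
$$

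Theorem 4 proves this statement and identifies the term $o(1)$ as

$$
\frac{\mathbb E[(\log X_a-a)^2\mid X_a>0]}{\log(k-1)+a}+O_a(k^{-1/16}\log k).
$$

In [3], this second-order coefficient is derived only under an unproved assumption on the rate of convergence. The bound $M_k\ge\log k-\inf_a\mathcal C(a)-o(1)$ follows at once (Corollary 5). Proposition 6 shows that the infimum is attained, which [3] also leaves open.

## Discussion

Why is so rough a comparison enough? A qualitative limit theorem has to be accompanied by regularity estimates that are uniform in $k$. A comparison with a power saving needs regularity only for the limit. The limit is one fixed law, and the three properties we need take a few lines (Lemma 3).

The method gives up some precision. For his choice of parameter, Lewulis obtains the second-order term with the smaller error $O(k^{-1}\log^4k)$ [4]. By inserting a polynomial factor he also proves $M_k\ge\log k-0.273572+o(1)$, whereas the numerical estimate in [3] is $\inf_a\mathcal C(a)\approx0.3343$. We therefore claim no new record for $M_k$. The finite-$k$ certificates of [3], and its results on codes and sign uncertainty, are separate from the theorem treated here.

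## Methods

## 1. Asymptotics of the rational family by coupling

### 1.1 Variational formulation and exact reduction

For $k\ge2$, let $\mathcal R_k=\{t\in[0,\infty)^k:\sum_it_i\le1\}$. For a non-zero, symmetric, square-integrable $F$ supported on $\mathcal R_k$, set

$$
I(F)=\int F^2\,dt_1\cdots dt_k,\qquad
J(F)=\int\Bigl(\int F\,dt_k\Bigr)^2dt_1\cdots dt_{k-1},\qquad
R(F)=\frac{kJ(F)}{I(F)}.
$$

By the definition of $M_k$ in [1], every such $F$ satisfies $R(F)\le M_k$. We fix $a\in\mathbb R$ and write

$$
n=k-1,\qquad \ell=\log n,\qquad c=c_k=\frac1{\ell+a},\qquad
F_{k,c}(t)=\mathbf 1_{\mathcal R_k}(t)\prod_{i=1}^k\frac1{c+nt_i},
$$

where $k$ is large enough that $\ell+a>0$. Implied constants may depend on $a$. We write $\mathbb E[U;A]=\mathbb E[U\mathbf 1_A]$ and $x^+=\max(x,0)$.

Let $Z_1,Z_2,\dots$ be independent with density $z^{-2}$ on $[1,\infty)$, and let $S_m=Z_1+\dots+Z_m$, with $S_0=0$. Define

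$$
Y_n=a+1+\ell-\frac{S_n}{n},\qquad W=1+nY_n^+. \tag{1}
$$

Since $S_n\ge n$, we always have $Y_n\le\ell+a$.

Substitute $z_i=1+nt_i/c$. The simplex becomes $\{z_i\ge1,\ \sum_iz_i\le k+n/c\}$, and on it $F_{k,c}=c^{-k}\prod_iz_i^{-1}$. In both $I$ and $J$, the first $n$ coordinates carry the weight $\prod_{i\le n}z_i^{-2}$, which is the density of $(Z_1,\dots,Z_n)$. The last coordinate satisfies $1\le z_k\le k+n/c-S_n=1+nY_n$. Hence

$$
I=c^{-2k}\Bigl(\frac cn\Bigr)^{k}\,\mathbb E\int_1^W\frac{dz}{z^2},
\qquad
J=c^{-2k}\Bigl(\frac cn\Bigr)^{k+1}\,\mathbb E\Bigl[\Bigl(\int_1^W\frac{dz}{z}\Bigr)^2\Bigr],
$$

and so

$$
R(F_{k,c})=\frac{1+1/n}{\ell+a}\cdot\frac{\mathbb E[\log^2W]}{\mathbb E[1-1/W]}. \tag{2}
$$

### 1.2 The limiting stable law

We use the existence part of the Lévy–Khintchine theorem [5, Theorem 8.1]. It states that if $\nu$ is a measure on $(0,\infty)$ with $\int\min(1,x^2)\,\nu(dx)<\infty$, then $\exp\int(e^{isx}-1-isx\mathbf 1_{\{x\le1\}})\,\nu(dx)$ is a characteristic function.

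**Definition 1 (The limit, normalized as in [3]).** Let $\Lambda$ be a random variable with

$$
\mathbb Ee^{is\Lambda}=\exp\int_0^\infty\bigl(e^{isx}-1-isx\mathbf 1_{\{x\le1\}}\bigr)\frac{dx}{x^2}, \tag{3}
$$

and put $X=X_a=a+1-\Lambda$.

For an integer $n\ge1$, let $N$ be Poisson with mean $n$, and let $\xi$ satisfy

$$
\mathbb Ee^{is\xi}=\exp\int_0^{1/n}(e^{isx}-1-isx)\frac{dx}{x^2}.
$$

Take $N$, $\xi$ and the sequence $(Z_j)$ independent. Differentiating twice at $s=0$ gives $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/n$.

**Lemma 2 (Coupling).** *For every $n\ge1$, the variable*

$$
\Lambda=\frac{S_N}{n}-\log n+\xi \tag{4}
$$

*has the law (3). With this choice of $\Lambda$,*

$$
\mathbb E\min(1,|Y_n-X|)\le\frac{2+\log n}{\sqrt n}. \tag{5}
$$

*Proof.* Each $Z_j/n$ has density $1/(nx^2)$ on $[1/n,\infty)$. Thus

$$
\mathbb Ee^{isS_N/n}=\exp\bigl\{n(\mathbb Ee^{isZ_1/n}-1)\bigr\}=\exp\int_{1/n}^\infty(e^{isx}-1)\frac{dx}{x^2}.
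$$

Since $\log n=\int_{1/n}^1x\,\frac{dx}{x^2}$, the characteristic exponents of the three terms in (4) add up to the exponent in (3).

By (1) and (4), $Y_n-X=(S_N-S_n)/n+\xi$. Given $N$, the quantity $|S_N-S_n|$ is a sum of $|N-n|$ of the $Z_j$. The function $\min(1,\cdot)$ is non-decreasing and subadditive on $[0,\infty)$, so

$$
\mathbb E\min(1,|Y_n-X|)
\le\mathbb E|N-n|\cdot\mathbb E\min(1,Z_1/n)+\mathbb E|\xi|
\le\sqrt n\cdot\frac{1+\log n}{n}+\frac1{\sqrt n}.
$$

The last step uses $\operatorname{Var}N=n$, $\mathbb E\xi^2=1/n$ and $\mathbb E\min(n,Z_1)=1+\log n$. ∎

**Lemma 3 (Properties of the limit).** *The variable $X$ has a bounded density, $\mathbb P(X>0)>0$, and $\mathbb E[\log^4X;X>0]<\infty$.*

*Proof.* The modulus of (3) is $\exp\{-\int_0^\infty(1-\cos sx)x^{-2}dx\}=e^{-\pi|s|/2}$. This is integrable, so $X$ has a bounded density.

Since $\mathbb E\xi=0$, (4) gives $\mathbb P(\Lambda\le-\log n)\ge\mathbb P(N=0)\,\mathbb P(\xi\le0)>0$ for every $n$. Choosing $n$ with $-\log n<a+1$ shows that $\mathbb P(X>0)>0$.

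Finally, (4) with $n=1$ gives $X\le a+1-\xi$, so $\mathbb EX^+<\infty$. The function $\log^4x$ is $O(x)$ on $[1,\infty)$ and is integrable on $(0,1)$. With the density bound, this proves the last claim. ∎

### 1.3 Main asymptotic theorem

**Theorem 4 (Asymptotic defect, with error term).** *For every fixed $a\in\mathbb R$, as $k\to\infty$,*

$$
R(F_{k,c_k})=\log k-\mathcal C(a)+\frac{B(a)}{\log(k-1)+a}+O(k^{-1/16}\log k),
$$

*where*

$$
\mathcal C(a)=a-2\,\mathbb E[\log X_a\mid X_a>0],\qquad
B(a)=\mathbb E[(\log X_a-a)^2\mid X_a>0].
$$

*In particular,*

$$
\boxed{\ \lim_{k\to\infty}\bigl(\log k-R(F_{k,c_k})\bigr)=\mathcal C(a).\ }
$$

*Proof.* Both constants are finite by Lemma 3. Realize $X$ as in Lemma 2; its law does not depend on $n$. Put $\delta=n^{-1/8}$, with $n$ large enough that $\delta\le1/4$, and define

$$
D=\{|X|\le\delta\}\cup\{|Y_n-X|>\delta^2\},\qquad G=\{X>0\}\setminus D.
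$$

The density bound, Markov's inequality and (5) give

$$
\mathbb P(D)\le O(\delta)+\frac{2+\ell}{\delta^2\sqrt n}=O(\delta).
$$

Also, $1\le W\le1+n(\ell+a)$, so $\log W=O(\ell)$ everywhere. We evaluate the two integrands in (2) in three cases.

* On $D$, we use only $0\le1-1/W\le1$ and $\log^2W=O(\ell^2)$.
* Outside $D\cup G$, we have $Y_n<-\delta+\delta^2<0$. Hence $W=1$, and both integrands vanish.
* On $G$, we have $X>\delta$ and $Y_n>0$. Hence $|W/n-X|\le1/n+\delta^2\le2\delta X$, which gives

$$
1/W=O(\delta),\qquad \log W=\ell+\log X+O(\delta). \tag{6}
$$

Because $\log W=O(\ell)$, (6) implies $\log^2W=(\ell+\log X)^2+O(\ell\delta)$ on $G$. Adding the three cases,

$$
\mathbb E[1-1/W]=\mathbb P(X>0)+O(\delta),\qquad
\mathbb E[\log^2W]=\mathbb E[(\ell+\log X)^2;G]+O(\ell^2\delta).
$$

By Cauchy–Schwarz and Lemma 3, enlarging $G$ to $\{X>0\}$ changes the last expectation by at most

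$$
\mathbb E[(\ell+\log X)^4;X>0]^{1/2}\,\mathbb P(D)^{1/2}=O(\ell^2\sqrt\delta).
$$

Since $\mathbb P(X>0)$ is a positive constant, (2) becomes

$$
R(F_{k,c})=\frac{\mathbb E[(\ell+\log X)^2\mid X>0]}{\ell+a}+O(\ell\sqrt\delta).
$$

Write $\ell+\log X=(\ell+a)+(\log X-a)$ and expand the square. The fraction equals $\ell-\mathcal C(a)+B(a)/(\ell+a)$. As $\sqrt\delta=n^{-1/16}$ and $\ell=\log k+O(1/k)$, the theorem follows. ∎

### 1.4 Consequence for $M_k$

Put $\mathcal C_*=\inf_{a\in\mathbb R}\mathcal C(a)$.

**Corollary 5 (Lower bound for $M_k$, as in [3]).** *We have $\liminf_{k\to\infty}(M_k-\log k)\ge-\mathcal C_*$.*

*Proof.* Since $M_k\ge R(F_{k,c_k})$, Theorem 4 bounds the lower limit from below by $-\mathcal C(a)$ for each $a$. Take the supremum over $a$. ∎

The following by-product is not needed for the results above.

**Proposition 6 (Existence of an optimal shift).** *For every $a\in\mathbb R$,*

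$$
\mathcal C(a)=2\,\mathbb E[X_a\mid X_a>0]-a-2\ \ge\ \max\Bigl\{-a-2,\ \frac{a-2}{3}\Bigr\}.
$$

*The infimum $\mathcal C_*$ is finite and attained.*

*Proof.* The event $A=\{S_k\le k+n/c\}$ is symmetric in $Z_1,\dots,Z_k$, so $\mathbb E[Z_k;A]=\mathbb E[S_n/n;A]$. Up to a null set, $A=\{Z_k\le W\}$. Integrating out $Z_k$ and using (1), we obtain

$$
\mathbb E\bigl[\log W-\ell(1-1/W)\bigr]=\mathbb E\bigl[(a+1-Y_n)(1-1/W)\bigr].
$$

Both integrands are $O(\ell)$ and vanish outside $D\cup G$. By (6), on $G$ they equal $\log X+O(\ell\delta)$ and $a+1-X+O(\ell\delta)$ respectively. The variables $\log X$ and $X$ are integrable on $\{X>0\}$, the law of $X$ is fixed, and $\mathbb P(D)=O(\delta)$. Letting $n\to\infty$ therefore gives

$$
\mathbb E[\log X\mid X>0]=a+1-\mu(a),\qquad\text{where }\mu(a)=\mathbb E[X\mid X>0].
$$

This proves the formula for $\mathcal C(a)$. The first lower bound follows from $\mu(a)>0$. For the second, $\log x\le x/2$ gives $a+1-\mu(a)\le\mu(a)/2$, so $\mu(a)\ge2(a+1)/3$.

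Finally, $\mu(a)=\mathbb EX_a^+/\mathbb P(X_a>0)$. The numerator is Lipschitz in $a$, and the denominator is continuous and positive by Lemma 3. Thus $\mathcal C$ is continuous and tends to $+\infty$ as $|a|\to\infty$, so it has a minimum. ∎

**Remark 7 (Scope).** As in [3], the optimization is over fixed shifts. We make no claim about sequences $c_k$ for which $c_k^{-1}-\log k$ is unbounded, and we do not certify a decimal value of $\mathcal C_*$.

## 2. Use of large language models

This note, including its proofs, was written by a large language model (Claude, Anthropic). No step depends on numerical computation. The proofs have not been formally verified.
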